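# Locating the Maximum Likelihood Mixture of Spherical Gaussians is ∃ℝ-hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that when the dimension is part of the input, finding the means of a maximum likelihood mixture of spherical Gaussians, even to within one standard deviation, is hard for the existential theory of the reals. This holds for three components with a shared unknown variance, and for two components with lower-bounded variances. By contrast, a nearly optimal likelihood can be attained with an NP oracle.

**Keywords:** Mixtures of Gaussians, maximum likelihood, existential theory of the reals

## 1. Introduction

Write $N(x;\mu,\sigma^2)=(2\pi\sigma^2)^{-d/2}\exp(-\|x-\mu\|^2/2\sigma^2)$ for the spherical Gaussian density on $\mathbb R^d$. A mixture of $k$ such densities gives points $x_1,\dots,x_n$ the log-likelihood

$$LL=\sum_{i=1}^n\ln\sum_{j=1}^k\pi_jN(x_i;\mu_j,\sigma_j^2).$$

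It also induces a partition, in which $x$ goes to the component with the largest $\pi_jN(x;\mu_j,\sigma_j^2)$.

Tosh and Dasgupta (2018) studied two ways of maximizing $LL$. In MOG-SV the components share one unknown variance. In MOG they have separate variances, subject to a given bound $\sigma_j\ge\sigma_o$. For both problems, with $k=2$ and $b$ in unary, they proved that coming within $1/b$ of the optimal value is NP-hard. A routine argument shows that NP is the limit for this formulation.

**Proposition 1** *Consider rational inputs with $k\le n$ and, for MOG-SV, more than $k$ distinct points. Given an NP oracle, both problems can be solved to additive error $2^{-b}$ in time polynomial in $b$ and the input length.*

A mixture is usually fitted for the sake of its means or its clusters, so we ask how hard it is to say roughly *where* the optimum lies. For $k$-means, the source of the earlier reductions, an NP oracle is still enough, because the cost of each partition is a rational number of polynomial length. We show that for Gaussian mixtures the question is $\exists\mathbb R$-hard.

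The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to deciding whether a system of integer polynomial equations has a real solution. It contains NP. It lies in PSPACE (Canny, 1988), and even in the counting hierarchy (Meiburg, 2026; OpenAI, 2026), but it is not known to lie in the polynomial hierarchy.

To our knowledge, no hardness beyond NP was known for Gaussian mixture likelihoods. The closest other work is by Améndola et al. (2015), who showed that the maximizers can be transcendental and suggested certifying them by root separation bounds. Polyanskiy and Sellke (2025) give certified algorithms for the univariate nonparametric estimator. There are $\exists\mathbb R$-hardness results for training neural networks (Abrahamsen et al., 2021) and for clustering questions about polynomial densities (Majumdar, 2026). The contrast between almost solving a problem and being near an exact solution is taken from Etessami and Yannakakis (2010).

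### 1.1 Gaussians with a shared variance

> LOCATE-SV
> *Input:* Positive integer $k$; points $x_1,\dots,x_n\in\mathbb Q^d$, more than $k$ of them distinct.
> *Output:* Vectors $\hat\mu_1,\dots,\hat\mu_k$ such that some exactly optimal solution of MOG-SV has $\|\hat\mu_j-\mu_j\|\le\sigma$ for all $j$.

**Theorem 2** *LOCATE-SV is $\exists\mathbb R$-hard on instances with $k=3$.*

Coordinates are written in binary, and one point of the instance is exponentially far from the rest. We leave the case $k=2$ open. The proof is in Section 3.

### 1.2 Gaussians with separate variances

> LOCATE
> *Input:* Positive integer $k$; points $x_1,\dots,x_n\in\mathbb Q^d$; rational $\sigma_o>0$.
> *Output:* Vectors $\hat\mu_1,\dots,\hat\mu_k$ such that some exactly optimal solution of MOG has $\|\hat\mu_j-\mu_j\|\le\sigma_j$ for all $j$.

Here two components suffice, and no large numbers are needed.

**Theorem 3** *LOCATE is $\exists\mathbb R$-hard on instances with $k=2$, $\sigma_o=1$, dimension polynomial in $n$, and integer coordinates of absolute value at most $n$.*

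So neither problem can be solved in polynomial time with an NP oracle unless $\exists\mathbb R\subseteq\mathrm P^{\mathrm{NP}}$. In both reductions the answer can also be read from one bit of the induced partition: whether two designated points share a cluster.

The second construction has an unconditional consequence as well. Polynomially many digits of accuracy in the likelihood do not determine the clustering.

**Theorem 4** *For infinitely many $n$, some instance of the kind in Theorem 3 has a feasible mixture with the following properties:*

- *Its log-likelihood is within $2^{-2^{n^{1/4}}}$ of optimal.*
- *Its means are at distance at least $19$ from the means of every optimal mixture.*
- *Its partition differs from that of every optimal mixture on $(1/2-o(1))n$ points, however the labels are matched.*

These two theorems are proved in Section 4.

## 2. Ingredients common to both reductions

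Almost all of the data will lie at or around the corners of a square, which two Gaussians can split in two equally good ways. The tie is broken by small clouds of points, tuned so that the quadratic term of the log-likelihood vanishes in their directions. This is the critical condition for cluster splitting of Rose et al. (1990). The quartic term then encodes a polynomial of our choice. A doubly exponentially small perturbation makes the optimum depend on the minimum of this polynomial, while keeping higher-order terms negligible.

### 2.1 Two quartic forms

We use two published results. The second is a special case of Theorem 1 of the cited paper.

**Theorem 5 (Abrahamsen et al. (2022))** *It is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $x=1$, $x+y=z$ and $xy=1$ has a solution with all variables in $[1/2,2]$.*

**Theorem 6 (Jeronimo et al. (2013))** *Take a quartic form in $r\ge2$ variables with integer coefficients of absolute value at most $H$. Its minimum on the unit sphere is zero or has absolute value at least $\big(2^{4-r/2}\max(H,2r+2)\,4^r\big)^{-r8^r}$.*

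In particular, if $r$ is large and bounds both the number of variables and the coefficients, then a positive minimum is at least $2^{-16^r}$.

**Lemma 7** *From a system as in Theorem 5 one can compute, in polynomial time, integer quartic forms $P_+$ and $P_-$ with the following properties. The form $P_-$ has $D$ variables, $P_+$ has at most $D$, and all coefficients are at most $D$ in absolute value. Their minima $q_\pm$ on the unit sphere satisfy*

$$|q_+-q_-|\ge2^{-16^D},$$

*and $q_+<q_-$ exactly when the system is solvable. We may take $D$ as large as we wish.*

**Proof** Add a variable $z_0$, and a variable $x'$ for each variable $x$. Let $P_+$ be the sum of the squares of the following quadratic forms: $(2x-z_0)(2z_0-x)-x'^2$ for each variable, and $z_0(x-z_0)$, $z_0(x+y-z)$ or $xy-z_0^2$ for each equation. A zero with $z_0=0$ is trivial, and zeros with $z_0=1$ correspond to solutions. So $q_+=0$ exactly when the system is solvable.

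Let $r$ be a large bound on the coefficients and number of variables of $P_+$. Put $D=4r+1$ and

$$P_-=z_0^2(z_0-2z_1)^2+\sum_{j=1}^{4r-1}(z_0z_{j+1}-z_j^2)^2+z_{4r}^4.$$

This form vanishes only at the origin, so $q_-\ge2^{-16^D}$. Evaluating it at $z_0=1$, $z_j=2^{-2^{j-1}}$ gives $q_-\le(2^{-16^r})^2$. Hence either $q_+=0$ or $q_+\ge2^{-16^r}\ge2q_-$. ∎

From now on, asymptotics refer to $D\to\infty$, and $D$ exceeds a sufficiently large constant. Constants in $O,\Omega,\Theta$ are absolute, "poly" means $D^{O(1)}$, and $O^*$ hides factors $2^{O(D)}$. Let $Z_\pm$ be the space on which $P_\pm$ is defined.

### 2.2 Clouds with prescribed moments

Call a multiset *symmetric* if it is invariant under negation. We will use 4-wise independent random vectors with sample spaces of polynomial size. Evaluating a random polynomial of degree at most three over a field of characteristic $p$ gives such vectors with coordinates uniform modulo $p$; we need only $p=2,3$. Jiang et al. (2014) use limited independence in a similar way to write $\|z\|^4$ as a short sum of fourth powers.

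**Lemma 8** *In polynomial time one can construct symmetric multisets $S_\pm\subset Z_\pm$ of the same even size $|S|$, with coordinates in $\{-2,\dots,2\}$, and positive integers $A,B,C\le\mathrm{poly}$, such that*

$$\sum_{\xi\in S_\pm}(\xi\cdot z)^2=A\|z\|^2,\qquad\sum_{\xi\in S_\pm}(\xi\cdot z)^4=B\|z\|^4+CP_\pm(z).$$

**Proof** Work in $\mathbb R^D$, and delete unused coordinates at the end. For $0\le j\le4$, Lagrange interpolation gives integer weights on $\{-2,\dots,2\}$ whose $j$th moment is $24$ and whose other moments of order $0,\dots,4$ vanish.

A product of four such weightings lives on a four-dimensional coordinate grid. It can be chosen to give any one quartic monomial the moment $24^4$, and all other monomials of degree at most four the moment zero. The multinomial coefficients of order four divide $24$. So an integer combination of these products has total weight zero, second moments zero, and fourth-power sum $24^5P_\pm(z)$.

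Make the weights nonnegative by adding poly copies of every four-dimensional coordinate grid, the same number for all grids and both forms. By symmetry this adds a multiple of $\|z\|^2$ to the sum of squares. It adds $B'\|z\|^4+B''\sum z_i^4$ to the sum of fourth powers, with integers $B'>0$ and $B''$.

For a 4-wise independent sign vector, the means of $(\xi\cdot z)^2$ and $(\xi\cdot z)^4$ are $\|z\|^2$ and $3\|z\|^4-2\sum z_i^4$. Add copies of its sample space until the coefficient of $\sum z_i^4$ is nonpositive. Then add copies of the standard basis until it is zero. Finally, add the negative of every point. ∎

Fix a power $M$ of $D$ that exceeds $4|S|$, $A$ and $4D$. Given a number of data points $n\le\mathrm{poly}$, a *cloud of variance $v$* is a symmetric multiset $G$ of at most $M$ vectors in some subspace, such that $\sum_{\xi\in G}(\xi\cdot z)^2=nv\|z\|^2$ on that subspace. We will always have $1/3\le v\le2$. Put

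$$\ell(u)=\ln\cosh u,\qquad Q_G(z)=\frac1{12n}\sum_{\xi\in G}(\xi\cdot z)^4.$$

On the unit sphere, $Q_G$ is at most poly, and it is $\Omega(n/M)$ by Cauchy–Schwarz.

**Lemma 9** *For a cloud $G$ of variance $v$, define $\Psi_G$ by*

$$\frac1n\sum_{\xi\in G}\big(\ell(u+\xi\cdot z)-\ell(u)\big)=\frac v2\|z\|^2-\Psi_G(u,z).$$

*For all $u$ and $z$:*

*(a) $\Psi_G(u,z)\ge\Omega\big(\min(\|z\|^2,\ n\|z\|^4/M^2)\big)$.*

*(b) $\Psi_G(u,z)=\frac v2\tanh^2(u)\|z\|^2+Q_G(z)+O^*(|u|\|z\|^4+\|z\|^6)$.*

**Proof** Let $\psi(u)=u^2/2-\ell(u)$, so that $\psi''=\tanh^2$ and $\Psi_G=\frac1n\sum(\psi(u+\xi\cdot z)-\psi(u))$. Part (b) is Taylor's theorem: odd terms cancel, $\psi^{(4)}(0)=2$, and $\psi^{(5)},\psi^{(6)}$ are bounded.

For (a), note that for $r\ge0$,

$$\psi(u+r)+\psi(u-r)-2\psi(u)=\int_0^r(r-t)\big(\tanh^2(u+t)+\tanh^2(u-t)\big)\,dt\ge\psi(r).$$

Thus $\Psi_G\ge\frac1{2n}\sum\psi(\xi\cdot z)$, and $\psi(r)=\Omega(\min(r^2,r^4))$. If $nv\|z\|^2\ge2M$, use $\min(r^2,r^4)\ge r^2-1$ and sum over $G$. Otherwise, keep a single term with $(\xi\cdot z)^2\ge nv\|z\|^2/M$. ∎

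### 2.3 Splitting a square

Take a two-component mixture $f$ with positive weights, distinct means and shared variance $1/\beta$. Set

$$c=\frac{\mu_1+\mu_2}2,\qquad w=\frac{\beta(\mu_1-\mu_2)}2,\qquad h=\frac12\ln\frac{\pi_1}{\pi_2},\qquad g=h-w\cdot c.$$

Its partition is given by the sign of $w\cdot x+g$, and

$$f(x)=N(x;c,1/\beta)\,\exp\!\Big(-\frac{\|w\|^2}{2\beta}\Big)\frac{\cosh(w\cdot x+g)}{\cosh h}.\tag{1}$$

Let $\mathbb E$ denote the average over a data set of mean zero. Let $R=\mathbb E\|x\|^2$, and let $c_\perp$ be the part of $c$ orthogonal to $w$. Then

$$\mathbb E\ln f=\frac d2\ln\frac\beta{2\pi}-\frac{\beta R}2+\mathbb E\,\ell(w\cdot x+g)-\Gamma_\beta(w,g,h)-\frac\beta2\|c_\perp\|^2,\tag{2}$$

where

$$\Gamma_\beta(w,g,h)=\frac{\|w\|^2}{2\beta}+\frac{\beta(g-h)^2}{2\|w\|^2}+\ell(h).$$

Every $(w,g,h,\beta)$ with $w\ne0$ and $\beta>0$ comes from a mixture with $c_\perp=0$.

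Fix two coordinate vectors $e,e'$, and call $\pm20e,\pm20e'$ the *corners*. A data set of mean zero is *square-like* if the following hold.

- A fraction $\omega=1-o(1)$ of its points are assigned to corners, equally many to each. Write $x=x^\square+x'$, where $x^\square$ is the corner of $x$, or $0$ if it has none.
- Uniformly over unit vectors $z$, we have $\mathbb E(z\cdot x')^2\le1+o(1)$, and the points with corners contribute $o(1)$ to this average.

For $s=\pm1$, define the convex set

$$K_s=\{(w,g,h):\ \|w-10(e+se')\|\le1/4,\ |g|\le2,\ |h|\le1\}.$$

A mixture has *type $s$* if its parameters lie in $K_s$, possibly after exchanging the components. When $\beta=1+o(1)$ and $c_\perp=o(1)$, its means are then within $1/2$ of $\pm10(e+se')$.

**Lemma 10** *Let the data be square-like and $\beta=1+o(1)$. Suppose $\mathbb E\ln f$ is within $o(1)$ of the best value over two-component mixtures of variance $1/\beta$. Then $f$ has type $+$ or $-$, and the part of $w$ orthogonal to $e,e'$ has norm $o(1)$.*

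**Proof** Let $J(f)=\mathbb E\ln\big(f(x)/N(x;0,1/\beta)\big)$. Comparison with the equal mixture at $\pm10(e+e')$ shows that $J(f)\ge100-\ln2-o(1)$. A single Gaussian has $J\le0$, so $f$ has positive weights and distinct means.

We use the variational view of EM (Neal and Hinton, 1998). Let $p_j(x)$ be the posterior probabilities, and let $f^+$ have weights $\pi_j^+=\mathbb Ep_j$ and means $\mu_j^+=\mathbb E[p_jx]/\pi_j^+$. Expanding $\ln f=\sum_jp_j\ln(\pi_jN(x;\mu_j,1/\beta)/p_j)$ gives

$$J(f)=\frac\beta2\sum_j\pi_j^+\|\mu_j^+\|^2-\mathbb E\,\mathrm{KL}(p\|\pi^+)-\Delta,\qquad\Delta=\frac\beta2\sum_j\pi_j^+\|\mu_j-\mu_j^+\|^2+\mathrm{KL}(\pi^+\|\pi).$$

By Jensen's inequality $J(f^+)\ge J(f)+\Delta$, so $\Delta=o(1)$.

Put $m=p_1-p_2$, $\bar m=\mathbb Em$ and $\bar w=\mathbb E[mx]/(1-\bar m^2)$. Then $\mu_1^+=(1-\bar m)\bar w$ and $\mu_2^+=-(1+\bar m)\bar w$. The function $\tilde m=(m-\bar m)/\sqrt{1-\bar m^2}$ has $\mathbb E\tilde m^2\le1$, and

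$$\|\mathbb E\,\tilde mx\|^2=\sum_j\pi_j^+\|\mu_j^+\|^2\ge200-2\ln2-o(1).\tag{3}$$

Let $\alpha$ be half the difference between the averages of $m$ at the corners $20e$ and $-20e$. Define $\alpha'$ likewise, and let $T=|\alpha|+|\alpha'|$. Then $\mathbb E[mx^\square]=10\omega(\alpha e+\alpha'e')$. The average of $m$ over all four corners is at most $1-T/2$ in absolute value, so concavity gives $1-\bar m^2\ge\omega T(1-T/4)$. Since $\alpha^2+\alpha'^2\le T$,

$$\|\mathbb E\,\tilde mx^\square\|^2\le400/(4-T).\tag{4}$$

Cauchy–Schwarz gives $\|\mathbb E\,\tilde mx'\|\le1+o(1)$. So (3) and (4) force $T>1.6$, and $\tilde m$ is therefore bounded. Square-like data have $\mathbb E|z\cdot x'|=o(1)$ for unit $z$, so in fact $\|\mathbb E\,\tilde mx'\|=o(1)$. Using (3) and (4) again gives $T\ge1.984$.

It follows that $|\bar m|\le0.008+o(1)$ and $\bar w=10(\alpha e+\alpha'e')/(1-\bar m^2)+o(1)$. This vector is within $0.2$ of one of the points $10(\pm e\pm e')$. Finally, $\Delta=o(1)$ gives $w=\bar w+o(1)$, $c=-\bar m\bar w+o(1)$ and $\tanh h=\bar m+o(1)$. Hence $|h|\le0.01$ and $|g|\le2$. ∎

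**Lemma 11** *On $K_s$, the Hessian of $\Gamma_1$ is at least $I/1000$. If all but $o(n)$ data points lie exactly at corners, and the rest have norm $O(1)$, then the Hessian of $\mathbb E\,\ell(w\cdot x+g)$ has norm at most $10^{-12}$ on $K_s$.*

**Proof** Put $\rho=\|w\|^2\in[192,208]$ and $r=g-h\in[-3,3]$. Along a direction $(\dot w,\dot g,\dot h)$, the second derivative of $r^2/2\rho$ is

$$\frac{(\dot r-2r\,w\cdot\dot w/\rho)^2}\rho-\frac{r^2\|\dot w\|^2}{\rho^2}\ \ge\ \frac{\dot r^2}{2\rho}-\frac{5r^2\|\dot w\|^2}{\rho^2}.$$

The other terms of $\Gamma_1$ contribute at least $\|\dot w\|^2+0.4\dot h^2$. The first claim follows from $\dot r^2\ge\dot g^2/2-\dot h^2$.

At a corner, $|w\cdot x+g|\ge193$ and so $\ell''\le4\exp(-386)$. The remaining points contribute $o(1)$ to the Hessian. ∎

## 3. Mixtures with a shared variance

The difficulty here is that the fitted variance solves a transcendental equation, and rational data must match it exactly. We do this by spreading the corner points slightly. The identity $\tanh^2+\operatorname{sech}^2=1$ will then cancel the transcendental part.

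### 3.1 The instance

Suppose a multiset $X$ has $\sum_{\xi\in X}(\xi\cdot z)^2=A'\|z\|^2$, and let $V>0$ be rational. By Lagrange's four-square theorem, $V/A'=\lambda_1^2+\dots+\lambda_4^2$ with rational $\lambda_i$. Let $X[V]$ be the multiset union of $\lambda_1X,\dots,\lambda_4X$, whose sum of squares is $V\|z\|^2$. All numerators and denominators below are at most poly, so exhaustive search finds the $\lambda_i$.

Let $Z=\mathbb Re_0\oplus Z_+\oplus Z_-$ have dimension $D'$. The ambient space consists of $Z$, $e$, $e'$ and $398$ unused coordinates, so $d=D'+400$.

Take a 4-wise independent vector in $Z$ whose coordinates are $-1,0,1$ with probabilities $\frac16,\frac23,\frac16$. Multiply its $e_0$ coordinate by one independent random sign, and all its other coordinates by a second. Let $U$ list the outcomes. The averages of $(\xi\cdot z)^2$ and $(\xi\cdot z)^4$ over $U$ are $\|z\|^2/3$ and $\|z\|^4/3$. Set

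$$n=16M^3|U|+16|S|+8,\qquad\nu=\frac{16M^3|U|+8|S|}n,\qquad\tilde d=\frac{(n+1)d}n,$$

$$\zeta=\frac{200\nu^2}{\tilde d},\qquad v=\frac{400\nu}{\tilde d-D'}.$$

Thus $\nu$ and $v$ are $1+o(1)$, and $\zeta=\Theta(1/d)$. The *core* consists of the following $n$ points.

- At each corner, $M^3$ translated copies of $U[n\zeta/4M^3]$.
- For $s=\pm$, a copy of $S_s[n(v-\zeta)/2]$ translated to each of the two points $\pm10(e-se')$.
- At the origin, the cloud $\{e_0,-e_0\}[n(v-\zeta)]$.

The core is square-like, and $R=400\nu+D'v=\tilde dv$. In this section $\mathbb E$ averages over the core. The instance has one further point,

$$x_\infty=\Lambda^2e+\Lambda e_0,\qquad\Lambda=4^D.$$

Negating $e'$ exchanges the two types. It also exchanges the positions of the $S_+$ and $S_-$ clouds and leaves the rest of the data unchanged. So it is enough to analyze type $+$.

### 3.2 The core is exactly critical

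Write $w=y+z$ with $y\perp Z$ and $z=(z_0,z_+,z_-)\in Z$. Let $\theta=(y,g,h,\beta)$ and

$$F(\theta,z)=\frac{\tilde d}2\ln\beta-\frac{\beta R}2+\mathbb E\,\ell(w\cdot x+g)-\Gamma_\beta(w,g,h).$$

Using $\tilde d$ in place of $d$ accounts for $x_\infty$.

Let $Q_0z_0^4$ be the form $Q_G$ of the cloud at the origin, and let $Q_s$ be the sum of the forms of the two $S_s$ clouds. Then $Q_s$ is a multiple of $B\|z_s\|^4+CP_s(z_s)$, by a factor that is at least $1/\mathrm{poly}$ and does not depend on $s$.

**Lemma 12** *There is a point $\theta^*=(a(e+e'),0,0,\beta^*)$, with $a=10+o(1)$ and $\beta^*=1+o(1)$, for which the following hold. Put $\delta=\theta-\theta^*$ and $F^*=F(\theta^*,0)$.*

*(a) If $(w,g,h)\in K_+$, $\beta=1+o(1)$ and $\|z\|=o(1)$, then $F\le F^*-\Omega(\|\delta\|^2+\|z\|^4)$.*

*(b) If $\varepsilon\le2^{-D^2}$, $\|z\|=O^*(\varepsilon)$ and $\|\delta\|=O^*(\varepsilon^2)$, then*

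$$F-F^*=-\tfrac12\delta^\top H\delta+\tfrac12(\gamma\cdot\delta)\|z\|^2+\kappa_0\|z\|^4-Q_0z_0^4-Q_+(z_+)-\Theta(\|z_-\|^2)+O^*(\varepsilon^5).$$

*Here the eigenvalues of $H$ lie between $\Omega(1)$ and $O(d)$, $\|\gamma\|=\Theta(1)$, and $0\le\kappa_0=O(1)$. None of $\theta^*,F^*,H,\gamma,\kappa_0$ changes if the $S_+$ and $S_-$ clouds trade positions.*

**Proof** Let $F_0(\theta)=F(\theta,0)$. This depends on the data only through $R$ and the projection onto $Z^\perp$, to which Lemma 11 applies. So for $\beta$ in a small fixed neighborhood of $1$, the function $F_0$ is $\Omega(1)$-strongly concave in $(y,g,h)$ on $K_+$. Its second derivative in $\beta$ is $-\Theta(d)$ and its mixed derivatives are $O(1)$. Hence it is $\Omega(1)$-strongly concave in all of $\theta$.

At points $(a(e+e'),0,0,\beta)$,

$$F_0=\frac{\tilde d}2\ln\beta-\frac{\beta R}2+\nu\,\ell(20a)-\frac{a^2}\beta.$$

The derivatives in $a$ and $\beta$ vanish when

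$$a=10\nu\beta\tanh(20a),\qquad1/\beta=v-\zeta\tanh^2(20a).\tag{5}$$

The intermediate value theorem gives a solution with $a\in[9.9,10.1]$. It has $\beta=1+o(1)$ and $a=10\tanh(20a)+o(1)$. (The limit of $a$ is thus within $10^{-100}$ of $10$. Here and in Section 4, the expressions $10+o(1)$, $200+o(1)$ and $201+o(1)$ are to be read up to a fixed error below $10^{-90}$, which affects none of the estimates.)

The other derivatives vanish too, since the projected data lie in the span of $e,e'$ and are invariant under negation and under exchanging $e$ with $e'$. This defines $\theta^*$, and $F_0\le F^*-\Omega(\|\delta\|^2)$. Let $H=-\nabla^2F_0(\theta^*)$.

Let $\Psi$ be the sum of the five terms $\Psi_G$, each evaluated at $u=y\cdot x_G+g$, where $x_G$ is the position of the cloud. With $\rho=\|y\|^2$ and $u_x=y\cdot x^\square+g$, we have exactly

$$F-F_0+\Psi=\frac1n\sum_{x\text{ with a corner}}\big(\ell(u_x+z\cdot x)-\ell(u_x)\big)+\Big(v-\zeta-\frac1\beta\Big)\frac{\|z\|^2}2+\frac{\beta(g-h)^2\|z\|^2}{2\rho(\rho+\|z\|^2)}.$$

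The spread at each corner is symmetric, and its fourth moment is a multiple $O(\zeta^2)$ of $\|z\|^4$. So the right side is $\frac12t(\theta)\|z\|^2+O(\|z\|^4)$, where

$$t(\theta)=\frac\zeta4\sum_{\text{corners}}\ell''(u_x)+v-\zeta-\frac1\beta+\frac{\beta(g-h)^2}{\rho^2}.$$

More precisely, it is $\frac12t(\theta)\|z\|^2+\kappa_0(\theta)\|z\|^4+O^*(\|z\|^6)$, where $\kappa_0(\theta)$ and its gradient are $O(1)$.

Because $\ell''=1-\tanh^2$, equation (5) says exactly that $t(\theta^*)=0$. The first two derivatives of $t$ are $O(1)$, and $\gamma=\nabla t(\theta^*)$ has $\beta$-coordinate $1+o(1)$. Also, $\kappa_0=\kappa_0(\theta^*)$ is a nonnegative multiple of

$$\ell^{(4)}(20a)=4\operatorname{sech}^2(20a)-6\operatorname{sech}^4(20a)>0.$$

For (a), we now have

$$F\le F^*-\Omega(\|\delta\|^2)+O(\|\delta\|\|z\|^2+\|z\|^4)-\Psi.$$

Lemma 9(a) gives $\Psi\ge\Omega(\min(\|z\|^2,M\|z\|^4))$. Since $\|z\|=o(1)$, this exceeds any constant multiple of $\|z\|^4$, and (a) follows.

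For (b), expand $F_0$ and $t$ at $\theta^*$ and apply Lemma 9(b). The $S_+$ clouds and the cloud at the origin have $u=O^*(\varepsilon^2)$, while the $S_-$ clouds have $193\le|u|=O(1)$. ∎

### 3.3 The distant point

Write a three-component mixture as $(1-p)f+pN(\cdot\,;\mu_3,1/\beta)$ with $0<p<1$. For core points $x$, and for $x_\infty$, define

$$r_x=\frac{pN(x;\mu_3,1/\beta)}{(1-p)f(x)},\qquad r_\infty=\frac{(1-p)f(x_\infty)}{pN(x_\infty;\mu_3,1/\beta)}.$$

Then $LL=LL_0+\mathcal E$, where

$$LL_0=\sum_x\ln\big((1-p)f(x)\big)+\ln\big(pN(x_\infty;\mu_3,1/\beta)\big),\qquad\mathcal E=\sum_x\ln(1+r_x)+\ln(1+r_\infty)\ge0.$$

By (2), $LL_0=\mathrm{const}+nF(\theta,z)-\eta^2$, with

$$\eta^2=\frac{n\beta}2\|c_\perp\|^2+\frac\beta2\|\mu_3-x_\infty\|^2+(n+1)\,\mathrm{KL}\Big(\frac1{n+1}\,\Big\|\,p\Big).$$

The *reference mixture* is the one with $\delta=0$, $z=0$ and $\eta=0$.

**Lemma 13** *An optimal mixture exists. In every optimal mixture, after relabeling, $f$ has type $+$ or $-$. If the type is $+$, then $\|\delta\|^2+\|z\|^4+\eta^2=O(\exp(-\Lambda^4/3))$.*

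**Proof** We compare with $k$-means, following Tosh and Dasgupta (2018). Let $\Phi(\mu)$ be the 3-means cost of the means, and $\Phi_{OPT}$ its minimum. Any mixture has

$$LL\le\frac{(n+1)d}2\ln\frac\beta{2\pi}-\frac{\beta\,\Phi(\mu)}2,$$

and equal weights attain this bound to within $(n+1)\ln3$. This confines $\beta$ to a compact interval. The means may be projected onto the convex hull of the data, so an optimum exists.

The centers $\pm10(e+e')$ and $x_\infty$ show that $\Phi_{OPT}\le n(R-199)$. The core has variance $O(1)$ in every direction, so projecting away from the span of any three centers shows that $\Phi_{OPT}\ge n(R-O(1))$. Thus $\Phi_{OPT}=(1+o(1))(n+1)d$.

At an optimum, put $\tau=\beta\Phi_{OPT}/((n+1)d)$. Comparing with the best equal-weight mixture at optimal 3-means centers gives

$$\frac{(n+1)d}2(\tau-1-\ln\tau)+\frac\beta2\big(\Phi(\mu)-\Phi_{OPT}\big)\le(n+1)\ln3.$$

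Hence $\beta=1+o(1)$ and $\Phi(\mu)\le\Phi_{OPT}+3n<nR$.

One mean, say $\mu_3$, is therefore within poly of $x_\infty$. Serving the core from one center costs at least $nR$. So each of $\mu_1,\mu_2$ is the nearest center to some core point, and has norm at most poly. Since $LL\ge-\mathrm{poly}$ and the density is at most $1$, every data point has density at least $\exp(-\mathrm{poly})$. This forces $p$ and $1-p$ to be at least $\exp(-\mathrm{poly})$, and so $\mathcal E\le\exp(-\Lambda^4/3)$.

As $\mathcal E$ is always nonnegative, the optimum maximizes $LL_0$ to within $\exp(-\Lambda^4/3)$. So Lemma 10 applies to $f$. The last claim follows from Lemma 12(a) by comparison with the reference mixture. ∎

**Lemma 14** *Let $\mathcal E^*$ be the value of $\mathcal E$ at the reference mixture. There is $0<\varepsilon\le\exp(-\Lambda^4/10)$ such that, whenever $\|\delta\|+\|z\|+\eta\le\exp(-\Lambda)$,*

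$$\mathcal E=\mathcal E^*-n\varepsilon^3z_0+O^*\big(\varepsilon^3(\|\delta\|+\eta+\|z\|^2)\big).$$

*Neither $\mathcal E^*$ nor $\varepsilon$ changes if the $S_+$ and $S_-$ clouds trade positions.*

**Proof** In this range, (1) shows that the logarithm of each ratio has first and second derivatives $O^*(1)$ in $(\theta,z,c_\perp,\mu_3,p)$. So the first and second derivatives of $\mathcal E$ are $O^*(\mathcal E^*)$. The last three variables differ from their reference values by $O(\eta)$, using Pinsker's inequality for $p$. It remains to find the gradient in $z$ at the reference mixture.

There, with $y^*=a(e+e')$ and $\beta=\beta^*$,

$$r_x=\frac{\exp\big(-\frac\beta2\|x_\infty\|^2+\beta\,x\cdot x_\infty+\frac{a^2}\beta\big)}{n\cosh(y^*\cdot x)},\qquad r_\infty=n\exp\Big(-\frac\beta2\|x_\infty\|^2-\frac{a^2}\beta\Big)\cosh(a\Lambda^2).$$

Also, $\nabla_z\ln f(x)$ is $\tanh(y^*\cdot x)$ times the projection of $x$ onto $Z$. The ratios do not depend on the $Z_+\oplus Z_-$ coordinates, and the data are invariant under negating those coordinates. So the gradient is $-\varphi e_0$, where

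$$\varphi=\sum_x\frac{r_x}{1+r_x}\tanh(y^*\cdot x)\,(x\cdot e_0)-\frac{r_\infty}{1+r_\infty}\tanh(a\Lambda^2)\,\Lambda.$$

The points at the corner $20e$ pair up with opposite values of $x\cdot e_0$, and among them $r_x\propto\exp(\beta\Lambda\,x\cdot e_0)$. Each pair therefore contributes a nonnegative amount to $\varphi$. The largest value of $x\cdot e_0$ at this corner is at least $\sqrt\zeta$. If $r_{\max}$ is the corresponding ratio, its pair contributes at least $r_{\max}/\mathrm{poly}$.

All other core points have $x\cdot e\le10$. Their ratios, and $r_\infty$ as well, are at most $r_{\max}\exp(-\Lambda^2)$. Hence $\mathcal E^*/\mathrm{poly}\le\varphi\le\mathrm{poly}\cdot\mathcal E^*$. Take $\varepsilon=(\varphi/n)^{1/3}$, and note that $\mathcal E^*\le\exp(-\Lambda^4/3)$. ∎

### 3.4 Proof of Theorem 2

Suppose an optimal mixture has type $+$. Its log-likelihood is at least the value $LL^*$ of the reference mixture. Put $X^4=\|\delta\|^2+\eta^2+\|z\|^4$. Lemmas 12(a), 13 and 14 give $X^4\le O^*(\varepsilon^3X)$, so $X=O^*(\varepsilon)$.

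Lemma 12(b) now applies. Its two terms in $\delta$ have maximum $\frac18\gamma^\top H^{-1}\gamma\,\|z\|^4$. Let

$$\kappa=\kappa_0+\tfrac18\gamma^\top H^{-1}\gamma,\qquad\text{so that}\qquad\Omega(1/d)\le\kappa\le O(1).$$

A nonzero $z_-$ costs $\Theta(\|z_-\|^2)$ and adds only $O^*(\varepsilon^2)\|z_-\|^2$ to $\kappa\|z\|^4$, so we may drop it. Writing $\underline Q_s$ for the minimum of $Q_s$ on the unit sphere, we obtain

$$\frac{LL-LL^*}n\le-\varepsilon^3z_0-Q_0z_0^4-\underline Q_+\|z_+\|^4+\kappa(z_0^2+\|z_+\|^2)^2+O^*(\varepsilon^5).$$

Both $Q_0$ and $\underline Q_s$ tend to infinity. The best choice of $\|z_+\|^2$ is $\kappa z_0^2/(\underline Q_+-\kappa)$. Maximizing next over $z_0$ bounds the right side by the case $s=+$ of

$$\frac34\varepsilon^4(4V_s)^{-1/3}+O^*(\varepsilon^5),\qquad V_s=Q_0-\kappa-\frac{\kappa^2}{\underline Q_s-\kappa}.\tag{6}$$

The maximizing choices have $\|z\|=O(\varepsilon)$ and $\|\delta\|=O(\varepsilon^2)$. With $\eta=0$, they give a mixture that attains (6). By reflection, the same two statements hold for type $-$, with the same $LL^*$, $\varepsilon$, $\kappa$ and $Q_0$.

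The main term of (6) is strictly decreasing in $q_s$. Its two values differ by at least $\varepsilon^42^{-16^D}/\mathrm{poly}$. This exceeds $O^*(\varepsilon^5)$ because $\varepsilon\le\exp(-256^D/10)$. So every optimal mixture has the type with the smaller $q_s$.

By Lemma 7, the system is solvable exactly when this type is $+$. Any valid output of LOCATE-SV contains two vectors within distance $2$ of $\pm10(e+se')$, which reveals $s$. So does the induced partition, since points at the corners $20e$ and $20e'$ share a cluster exactly when $s=+$. ∎

## 4. Mixtures with separate variances

Now padding will fix both variances at $1$, so criticality is easy to arrange. The new task is to produce a doubly exponentially small perturbation from small integers. We build a chain of points along which the likelihood equations repeatedly take cubes, and use its last link to unbalance the two components.

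### 4.1 The instance

Use coordinate vectors $e_1,\dots,e_M$, $e_1',\dots,e_M'$ and $e_*$, together with $Z=Z_+\oplus Z_-$. Put $e=e_1$, $e'=e_1'$ and $n=4AM^2$. Throughout this section $\alpha$ runs over the list $(1,1,-2)$. The data are as follows.

- For $1\le j<M$, the points $\pm(\alpha e_j+e_{j+1})$ and $\pm(\alpha e_j'+e_{j+1}')$.
- Two copies of each $\alpha e_M$, and the points $\pm(\alpha e_M'+201e_*)$.
- For $s=\pm$, the cloud $2M\cdot S_s$, which has variance exactly $1$, translated to $-se_*$.
- The remaining $n-12M-2|S|$ points, divided equally among the corners.

This data set is square-like, and its coordinates are integers of absolute value at most $n$.

As in Tosh and Dasgupta (2018), append zero coordinates, here until $d$ exceeds the squared diameter. Projecting an outside mean onto the convex hull of the data increases its density at every data point. For a mean inside the hull, $N(x_i;\mu,\sigma^2)$ is strictly decreasing in $\sigma\ge1$. So an optimum exists, and each of its components of positive weight has variance $1$.

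By Lemma 10 and (2), every optimum has $c_\perp=0$ and, after relabeling, maximizes

$$F=\mathbb E\,\ell(w\cdot x+g)-\Gamma_1(w,g,h)$$

over $K_+\cup K_-$. Negating $e_1',\dots,e_M',e_*$ exchanges the two types and the positions of the two clouds, and preserves the other data. So we again analyze only type $+$.

Write $w=y+z$ with $y\perp Z$ and $z=(z_+,z_-)$. Let $\theta=(y,g,h)$, $F_0(\theta)=F(\theta,0)$, $\rho=\|y\|^2$ and $u_\pm=g\mp y\cdot e_*$.

### 4.2 A small imbalance

By Lemma 11, $F_0$ is strongly concave on $K_+\cap\{z=0\}$, with modulus $1/2000$. Let $\theta^*$ be its maximizer and $F^*$ its maximum.

**Lemma 15** *There is $0<\varepsilon\le2^{-3^M}$ such that $\theta^*$ is within $0.01$ of $(10(e+e'),0,0)$ and satisfies*

$$\Big|\frac{g-h}\rho-\varepsilon\Big|\le\frac\varepsilon{100},\qquad|u_+|\le\frac\varepsilon{100},\qquad|u_--402\varepsilon|\le\varepsilon.$$

**Proof** Consider points $\theta^\circ=(\sum_ja_j(e_j+e_j'),0,0)$, and put $a_{M+1}=0$. The derivatives of $F_0$ along all the $e_j$ and $e_j'$ vanish when

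$$a_1=10\omega\tanh(20a_1)+\frac2n\sum_\alpha\alpha\tanh(\alpha a_1+a_2),$$

$$a_j=\frac2n\sum_\alpha\big(\tanh(\alpha a_{j-1}+a_j)+\alpha\tanh(\alpha a_j+a_{j+1})\big)\qquad(2\le j\le M).$$

The right sides map the box $|a_1-10|\le0.1$, $|a_j|\le14/n$ into itself. Brouwer's theorem gives a solution, and it has $a_1=10+o(1)$.

Let

$$\chi(a)=\sum_\alpha\tanh(\alpha a)=\frac{2\tanh^3a}{1+\tanh^2a},$$

so that $0<\chi(a)\le2a^3$ for $a>0$. Since $\sum\alpha=0$, $\sum\alpha^2=6$ and $\tanh$ is 1-Lipschitz,

$$\Big|a_j-\frac2n\chi(a_{j-1})\Big|\le\frac{18}n|a_j|\qquad(j\ge2).$$

By induction, $0<a_j\le a_{j-1}^3$. As $a_2\le1/8$, the number $\varepsilon=2\chi(a_M)/n$ lies in $(0,2^{-3^M}]$.

The only nonzero partial derivatives of $F_0$ at $\theta^\circ$ are $\varepsilon$, in the variable $g$, and $201\varepsilon$, along $e_*$. Both come from the term $\mathbb E\,\ell$. Strong concavity gives $\|\theta^*-\theta^\circ\|\le10^6\varepsilon$. So $\theta^*$ is an interior stationary point, with $\rho=200+o(1)$.

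By Lemma 11, the gradient of $\mathbb E\,\ell$ changes by at most $10^{-6}\varepsilon$ between $\theta^\circ$ and $\theta^*$. With $\tau=(g-h)/\rho$, stationarity in $h$, in $g$ and along $e_*$ therefore gives

$$\tanh h=\tau,\qquad|\tau-\varepsilon|\le10^{-6}\varepsilon,\qquad|(1-\tau^2)\,y\cdot e_*-201\varepsilon|\le10^{-6}\varepsilon.$$

Thus $g=\rho\tau+h=(201+o(1))\tau$, and the bounds on $u_\pm$ follow. ∎

### 4.3 Proof of Theorem 3

Let $\Psi_\pm$ and $Q_\pm$ belong to the two clouds. The minimum of $Q_s$ on the unit sphere is

$$\underline Q_s=\frac{(2M)^4(B+Cq_s)}{12n}.$$

Since both clouds have variance $1$,

$$F(\theta,z)=F_0(\theta)-\Psi_+(u_+,z_+)-\Psi_-(u_-,z_-)+\frac{(g-h)^2\|z\|^2}{2\rho(\rho+\|z\|^2)}.\tag{7}$$

Put $\delta=\theta-\theta^*$. On $K_+$ we have $\|z\|\le1/4$, $\rho\ge192$ and $(g-h)^2\le4\|\delta\|^2+O(\varepsilon^2)$. So the last term of (7) is at most $\|\delta\|^2/8000+O(\varepsilon^2\|z\|^2)$. Also $F_0\le F^*-\|\delta\|^2/4000$. Together with Lemma 9(a), this yields

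$$F\le F^*-\Omega(\|\delta\|^2+\|z\|^4)+O(\varepsilon^2\|z\|^2).$$

Any maximizer over $K_+$ therefore has $\|z\|=O(\varepsilon)$ and $\|\delta\|=O(\varepsilon^2)$. In that range, Lemma 9(b) turns (7) into

$$F=F_0(\theta)+\sum_{s=\pm}\Big(\frac{t_s}2\|z_s\|^2-Q_s(z_s)\Big)+O^*(\varepsilon^5),$$

where $t_s$ is the value of $(g-h)^2/\rho^2-\tanh^2u_s$ at $\theta^*$.

Lemma 15 shows that $t_-<0$ and that $t=t_+$ lies in $[\varepsilon^2/2,2\varepsilon^2]$. The main terms are maximized by $\theta=\theta^*$, $z_-=0$, and a vector $z_+$ of squared length $t/4\underline Q_+=O(\varepsilon^2)$ in a direction minimizing $Q_+$. Applying the reflection as well, we get

$$\max_{K_s}F=F^*+\frac{t^2}{16\underline Q_s}+O^*(\varepsilon^5)\qquad(s=\pm),\tag{8}$$

with the same $F^*$, $t$ and $\varepsilon$ for both types.

The two main terms differ by at least $\varepsilon^42^{-16^D}/\mathrm{poly}$. This exceeds the error, since $M\ge4D$ gives $\varepsilon\le2^{-81^D}$. Every optimum thus has the type with the smaller $q_s$. As in Section 3.4, either the approximate means or the induced partition reveal this type, and Lemma 7 completes the reduction. ∎

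### 4.4 Proof of Theorem 4

Apply the construction to any fixed system, with $D\to\infty$. Take a maximizer of $F$ of the losing type, with $c_\perp=0$. By (8), its log-likelihood is within $O(n\varepsilon^4)\le2^{-3^M}$ of optimal, and $n\le M^4$.

The means of the two types lie within $1/2$ of $\pm10(e+e')$ and of $\pm10(e-e')$, respectively, so they are at least $19$ apart. Under either matching of labels, the two partitions agree at exactly two of the four corners. ∎

## 5. Proof of Proposition 1

Here "poly" refers to $b$ and the input length. Some optimum has all its means in the convex hull of the data. Let $\Delta$ be the diameter of the data.

For MOG we may take $\sigma_o\le\sigma_j\le\max(\sigma_o,\Delta)$. For MOG-SV, stationarity makes $d\sigma^2$ a weighted average of squared distances to the means. Hence $\Phi_{OPT}/nd\le\sigma^2\le\Delta^2$, where the optimal $k$-means cost $\Phi_{OPT}$ is at least $2^{-\mathrm{poly}}$. In both problems, mixing the weights with a $2^{-\mathrm{poly}}$ share of the uniform weights loses at most $2^{-b-2}$.

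On the resulting parameter region, $LL$ is $2^{\mathrm{poly}}$-Lipschitz. It can be evaluated to polynomially many bits in polynomial time, by factoring the largest exponential out of each inner sum. So some feasible mixture of polynomial bit length is within $2^{-b-1}$ of optimal. Binary search and prefix search with an NP oracle find a mixture of that length that maximizes an evaluation of $LL$ accurate to $2^{-b-2}$. This mixture is within $2^{-b}$ of optimal. ∎
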